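# The Exact Tradeoff among Training Regret, Test Regret and Number of Fits in Rule-Adaptive Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule-adaptive trial repeatedly fits an individualized treatment rule by weighted classification and uses the fitted rules to treat incoming patients. It should serve its participants well, produce a good final rule, and require few fits. We determine the tradeoff among these three goals up to universal constants. With $K$ treatments, a large class of $N$ rules and $m$ fits, the sample size needed for training regret $t$ and test regret $s\le t$ is of order

$$\frac{K\log N}{s^2}\left\{1+\frac1t\min\Big(1,\frac Km\Big)\right\}.$$

This settles the oracle complexity of stochastic contextual bandits with a finite policy class: order $\sqrt{Kn/\log N}$ calls to a classification oracle are necessary and sufficient for optimal regret over $n$ rounds. The lower bound covers every design and every learning algorithm that returns a member of the class, even when the class contains the optimal rule. The matching design randomizes each patient according to the votes of a committee of fitted rules. For two treatments and a known covariate distribution, we also find the tradeoff under a margin condition.

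**Keywords:** Contextual bandit, individualized treatment rule, minimax lower bound, oracle complexity, outcome weighted learning

## 1. Introduction

An individualized treatment rule (ITR) selects a treatment from a patient's characteristics. Classification-based methods such as outcome weighted learning (OWL; Zhao et al., 2012) estimate an ITR without modeling the mean outcome. Gao, Liu and Zeng (2022) built a sequential trial around such a learner. Their design refits the rule after each patient and departs from it with a small probability $\epsilon$. They bounded the training regret, measured against the current rule, at order $\epsilon$. They bounded the test regret of the final rule at order $n^{-1/2}\epsilon^{-2}$, up to logarithms. They also raised the cost of repeated fitting and the possibility of fast rates under noise conditions.

Those results are upper bounds for one family of designs. They leave open whether a trial built on a classification algorithm must trade training performance against test performance. We show that the answer is governed by the number of fits.

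In the contextual bandit literature, a fit is called an oracle call. For $N$ rules and $K$ treatments, Exp4 has cumulative regret $O(\sqrt{Kn\log N})$ but enumerates the class (Auer et al., 2002). Uniform exploration needs few calls but has regret of order $n^{2/3}$ (Langford and Zhang, 2007). Its test regret was sharpened to $(n\epsilon)^{-1/2}$ by Bibaut et al. (2021). Dudík et al. (2011) obtained nearly optimal regret with polynomially many calls, and Agarwal et al. (2014) reduced the number to $\tilde O(\sqrt{Kn/\log N})$. The latter paper also proved a matching lower bound on the support of solutions to its own optimization problem. That bound does not constrain other algorithms.

With a correct regression model for the rewards, $O(\log\log n)$ regression fits suffice (Simchi-Levi and Xu, 2022; see also Qin and Zhang, 2026). One might hope for the same saving with classification. The oracle lower bounds of Hazan and Koren (2016) and Attias et al. (2026) concern adversarial sequences and do not exclude it. The tradeoffs between cumulative and simple regret in Bubeck et al. (2009) and Krishnamurthy et al. (2023) concern instance-dependent guarantees and do not involve the number of fits.

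We prove that no such saving is possible, and we identify what each number of fits can achieve. With $m$ fits, the minimax cumulative regret is of order

$$\sqrt{Kn\log N}+n^{2/3}\{K\log N\cdot\min(1,K/m)\}^{1/3}.$$

A polylogarithmic number of fits therefore cannot improve the exponent $2/3$. A trial with small training regret $t$ can match the worst-case test regret of a randomized controlled trial exactly when it makes at least order $K/t$ fits.

The lower bound hides many subgroups that are nearly indifferent between treatments among patients who are harmed by exploration. A fit exposes only a bounded number of subgroups on average. The rest must be reached by nearly blind randomization. To control what arbitrary queries reveal, we sum over all possible answers of the learner, as in description-length arguments for adaptive data analysis (Dwork et al., 2015). Within a subgroup, we hide the signal in one of many random markers. Similar devices appear in active testing (Balcan et al., 2012) and in bandits with expert advice (Chase et al., 2025).

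The matching design is a batch version of the Online Cover heuristic of Agarwal et al. (2014), and its analysis follows their balance between regret and variance. The new ingredient is a guarantee for committees of every size, with no logarithmic loss.

Section 2 describes the setting and the design. Section 3 states the results, and Section 4 discusses their scope. The appendices contain self-contained proofs.

## 2. Methodology

A patient has covariates $X\in\mathcal X$ with distribution $P$, and a potential reward $R(a)$ for each treatment $a\in\mathcal A=\{0,\dots,K-1\}$, where $K\ge2$. A rule is a measurable map $f:\mathcal X\to\mathcal A$, with value $\mathcal V(f)=\mathbb E R(f(X))$.

**Assumption 1** *The patients' covariates and potential rewards are i.i.d. from a distribution $Q$, with rewards in $[0,1]$. Treatment $A_i$ depends on patient data only through $X_i$ and the earlier observations. The observed reward is $R_i=R_i(A_i)$.*

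The class $\mathcal F=(f_1,\dots,f_N)$ is a list of $N\ge3$ rules, with repetitions allowed. Put $d=\log N$. Let $f^*$ maximize $\mathcal V$ over $\mathcal F$, and write $r(f)=\mathcal V(f^*)-\mathcal V(f)$. For a trial with $n$ patients and final rule $\hat f$, define

$$\mathrm{Train}=\mathcal V(f^*)-\frac1n\sum_{i=1}^n\mathbb ER_i,\qquad \mathrm{Test}=\mathbb E\,r(\hat f).$$

The cumulative regret is $n\cdot\mathrm{Train}$. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

### 2.1 Learning Algorithms and the Number of Fits

In a *fit*, the design sends a message to a learner and receives an index $j$ together with the rule $f_j$. It may then evaluate that rule anywhere at no cost.

The *exact learner* receives finitely many pairs $(x_i,w_i)\in\mathcal X\times\mathbb R^{\mathcal A}$ and returns a maximizer of $\sum_iw_i(f(x_i))$ over $\mathcal F$. This is the weighted classification problem underlying OWL. A *general learner* chooses its answer by any randomized function of $\mathcal F$ and the messages. It sees $Q$ only through the messages, which may contain all the data.

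An *$m$-fit design*, for $m\ge1$, is a randomized procedure that assigns treatments, outputs a rule, and accesses $\mathcal F$ through at most $m$ fits. It knows $\mathcal X,n,K,N$ and its regret targets. It may fit at any time, including after seeing the current patient's covariates. Neither its assignments nor its final rule need follow a member of $\mathcal F$.

### 2.2 Committee-Based Rule-Adaptive Trials

Suppose batch $k$ contains $n_k$ patients, treated with probabilities $\pi_k(a;x)$. We estimate values by

$$\hat{\mathcal V}_k(f)=\frac1{n_k}\sum_{i\in\text{batch }k}\frac{R_i\,\mathbb 1\{A_i=f(X_i)\}}{\pi_k(A_i;X_i)}.$$

Take such an estimate $\hat{\mathcal V}$, a finitely supported finite measure $\mu$ on $\mathcal X\times\mathcal A$, and parameters $\nu\in(0,1]$ and $\eta>0$. A committee $g_1,\dots,g_q$ is built recursively by

$$g_j\in\arg\max_{f\in\mathcal F}\{\hat{\mathcal V}(f)+\eta jB_j(f)\},\qquad B_j(f)=\int\frac{\mathbb 1\{f(x)=a\}}{\nu+c_{j-1}(x,a)}\,d\mu(x,a),\tag{1}$$

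where $c_j(x,a)=\sum_{i\le j}\mathbb 1\{g_i(x)=a\}$ counts votes. Each step is one fit of the exact learner. The bonus $B_j$ favors treatments that earlier members have neglected. The next batch is randomized by

$$\pi(a;x)=\frac{\nu+c_q(x,a)}{K\nu+q}.\tag{2}$$

Fix targets $0<s\le t\le1$. If $m<2K$, set $L=0$ and $n_0=\lceil Kd/s^2\rceil$. Otherwise, let $L\ge1$ be the largest integer with $K2^L\le m$ and $2^{L-1}t\le1$, and set

$$\nu=2^{L-1}t,\qquad v=K/\nu,\qquad q_k=K2^{k-1},\qquad\epsilon_k=K\nu/q_k,$$

$$n_0=\lceil vd/\nu\rceil,\qquad n_k=\lceil vd/\epsilon_k^2\rceil\ \ (1\le k<L),\qquad n_L=\lceil vd/s^2\rceil.$$

The exploration level $\epsilon_k$ halves with each batch, from $\epsilon_1=\nu$ to $\epsilon_L=t$.

**Algorithm 1: Committee-Based Rule-Adaptive Trial**

1. Run a pilot trial, batch $0$, with $n_0$ uniformly randomized patients.
2. For $k=1,\dots,L$:
   - Let $\mu$ be the product of the empirical covariate distribution of batch $k-1$ and counting measure on $\mathcal A$.
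   - Build a committee of size $q_k$ by (1), with $\hat{\mathcal V}=\hat{\mathcal V}_{k-1}$ and $\eta=\epsilon_k/v$.
   - Treat the next $n_k$ patients according to (2).
3. Fit $\hat f\in\arg\max_{\mathcal F}\hat{\mathcal V}_L$. Apply it to all remaining patients and output it.

## 3. Theoretical Results

The tradeoff is described by

$$\Phi(t,s,m)=\frac{Kd}{s^2}\left\{1+\frac1t\min\Big(1,\frac Km\Big)\right\}.$$

### 3.1 Performance Guarantee for the Training and Test Sets

**Theorem 1** *Let Assumption 1 hold, let $0<s\le t\le1$, and let $n\ge20\,\Phi(t,s,m)$. With the exact learner, Algorithm 1 makes at most $m$ fits and satisfies $\mathrm{Train}\lesssim t$ and $\mathrm{Test}\lesssim s$.*

**Remark 2** The design needs no reward model and no knowledge of $P$. The class may be misspecified. All fitting takes place at no more than $2+\log_2(1/t)$ analysis times.

The main step is a deterministic property of (1). The committee has small estimated regret, and it also explores the recommendations of every rule that still looks competitive.

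**Lemma 3** *Put $\hat r(f)=\max_{\mathcal F}\hat{\mathcal V}-\hat{\mathcal V}(f)$ and $\kappa=\mu\{c_q>0\}$. Then*

$$\frac1q\sum_{j=1}^q\hat r(g_j)\le\frac{6\eta\kappa}\nu,\qquad qB_{q+1}(f)\le\frac{12\kappa}\nu+\frac{2\hat r(f)}\eta\quad\text{for all }f\in\mathcal F.$$

### 3.2 A Lower Bound for All Designs

The lower bound holds even for a correctly specified class.

**Assumption 2** *The rule $f^*$ maximizes $\mathcal V$ over all measurable rules.*

It also holds if the design receives three privileges:

- It knows $P$.
- It may obtain up to $N^{1/8}$ rules by index, chosen adaptively, without using a fit.
- It may compute its final rule with full knowledge of $\mathcal F$ after the trial ends.

**Theorem 4** *There is a universal constant $c>0$ with the following property. Suppose*

$$0<s\le t\le1,\qquad s\le c,\qquad N\ge(K/s)^8,\tag{3}$$

*and $n<c\,\Phi(t,s,m)$. Then there is a finite covariate space with a distribution $P$ on which every $m$-fit design fails. Specifically, for any general learner, and with all three privileges, some pair $(\mathcal F,Q)$ satisfying Assumptions 1 and 2 gives $\mathrm{Train}>t$ or $\mathrm{Test}>s$.*

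**Remark 5** General learners include those using surrogate losses, penalties or constraints, provided they return a member of the class. The second privilege covers all enumeration or sampling of rules that is possible in polynomial time when $N$ is superpolynomial in $n$. The third shows that the loss occurs during data collection, so later computation cannot repair it.

### 3.3 Tradeoff among Training Value, Test Value and Number of Fits

Let $n^*(t,s,m)$ be the least $n$ such that, on every covariate space, some $m$-fit design with the exact learner has $\mathrm{Train}\le t$ and $\mathrm{Test}\le s$ for all $(\mathcal F,Q)$. Let $\mathfrak R(n,m)$ be the corresponding minimax cumulative regret.

**Theorem 6** *Under (3), $n^*(t,s,m)\asymp\Phi(t,s,m)$. Moreover, there is a universal $c'>0$ such that, whenever $Kd\le n\le c'N^{1/8}$,*

$$\mathfrak R(n,m)\asymp\sqrt{Kdn}+n^{2/3}\{Kd\min(1,K/m)\}^{1/3}.$$

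There are three regimes.

| Number of fits | Order of $n^*$ | Interpretation |
|---|---|---|
| $m\le K$ | $Kd/(ts^2)$ | Uniform exploration with one fit is optimal. |
| $K\le m\le K/t$ | $K^2d/(mts^2)$ | Sample size is inversely proportional to the number of fits. |
| $m\ge K/t$ | $Kd/s^2$ | Sample size has the same order as in a randomized controlled trial. |

When $n/(Kd)\to\infty$, regret $O(\sqrt{Kdn})$ is attainable if and only if $m\gtrsim\sqrt{Kn/d}$. The oracle complexity of Agarwal et al. (2014) is therefore optimal up to logarithms among all algorithms. Algorithm 1 removes those logarithms for expected regret.

### 3.4 Fast Rates under a Margin Condition

Let $K=2$. Put $\tau(x)=\mathbb E\{R(1)-R(0)\mid X=x\}$ and $\rho(E)=\int_E|\tau|\,dP$. We use the noise condition of Tsybakov (2004), with fixed $\beta\in[0,1]$ and $c_0\ge6$.

**Assumption 3** *For every measurable $E\subseteq\mathcal X$, $P(E)\le c_0\,\rho(E)^\beta$.*

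Define $n^*_\beta$ in the same way as $n^*$, over instances that satisfy Assumptions 1–3 and have a finitely supported $P$ known to the design. An example is a trial that samples patients from a covariate registry.

**Theorem 7** *Let $K=2$ and suppose (3) holds with a sufficiently small universal $c$. With constants depending only on $c_0$,*

$$n^*_\beta(t,s,m)\asymp\Phi_\beta:=\frac d{s^{2-\beta}}+\frac d{ts}\left\{1+(ms)^{-(1-\beta)}\right\}.$$

The first term is the fast-rate sample size of a randomized trial. The term $d/(ts)$ is a cost of protecting participants that no number of fits can remove. The last term is the cost of limited fitting. Under a hard margin, $\beta=1$, one fit is already optimal.

## 4. Discussion

For finite classes, the worst-case conflict between training and test performance is determined by how often the trial consults its learner. With few fits, the familiar test regret $\sqrt{Kd/(nt)}$ is unavoidable. With order $K/t$ fits, it falls to $\sqrt{Kd/n}$ for every attainable training regret $t$.

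The lower bound concerns general-purpose designs that access the class through a learner. A design tailored to a particular class may exploit its structure. A correct regression model also escapes the bound, because one fitted regression function can identify all the indifferent subgroups at once.

The upper bounds assume exact weighted classification over a finite class. We have not determined the tradeoff for convex relaxations over larger classes, or under a margin condition with unknown $P$.

## Appendix A. Preliminaries

**Lemma 8** *Let $\mathcal G$ be a finite family of random variables bounded in absolute value by $\bar y$. For $Y\in\mathcal G$, let $\bar Y$ be its mean over $n$ i.i.d. observations. If $0<\lambda\le1/\bar y$, then*

$$\mathbb E\max_{Y\in\mathcal G}\{|\bar Y-\mathbb EY|-\lambda\mathbb EY^2\}\le\frac{\log(2|\mathcal G|)}{\lambda n}.$$

**Proof** The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb E\exp[\lambda n\{\pm(\bar Y-\mathbb EY)-\lambda\mathbb EY^2\}]\le1$. Sum over $Y$ and both signs, then apply Jensen's inequality. ■

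Measure the estimation error in batch $k$ by

$$\Delta_k=\max_{f\in\mathcal F}\left\{|\hat{\mathcal V}_k(f^*)-\hat{\mathcal V}_k(f)-r(f)|-r(f)/4\right\}\ge0.$$

With $\hat r_k(f)=\max_{\mathcal F}\hat{\mathcal V}_k-\hat{\mathcal V}_k(f)$, the definition gives

$$\hat r_k(f^*)\le\Delta_k,\qquad\tfrac34r(f)-\Delta_k\le\hat r_k(f)\le\tfrac54r(f)+2\Delta_k.\tag{4}$$

In particular, a maximizer of $\hat{\mathcal V}_k$ has regret at most $4\Delta_k/3$. Define

$$\sigma_k^2(f)=\int_{f\ne f^*}\left\{\frac1{\pi_k(f(x);x)}+\frac1{\pi_k(f^*(x);x)}\right\}dP(x).$$

**Lemma 9** *Suppose $1/\pi_k\le\gamma$ and $\sigma_k^2(f)\le\gamma\{\Xi+r(f)\}$ for all $f\in\mathcal F$, where $\gamma$ is deterministic and $\Xi\ge0$ depends only on earlier batches. Then, for $0<\theta\le1/4$,*

$$\mathbb E\Delta_k\le\theta\,\mathbb E\Xi+\frac{2\gamma d}{\theta n_k}.$$

**Proof** Condition on the earlier batches. The variable

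$$Y_f=R\,[\mathbb 1\{A=f^*(X)\}-\mathbb 1\{A=f(X)\}]/\pi_k(A;X)$$

has mean $r(f)$, second moment at most $\sigma_k^2(f)$, and absolute value at most $\gamma$. Apply Lemma 8 with $\lambda=\theta/\gamma$, using $\lambda\sigma_k^2(f)\le\theta\Xi+r(f)/4$ and $\log(2N)\le2d$. ■

## Appendix B. Proof of Lemma 3

Put $\Gamma=\sum_{j=1}^qjB_j(g_j)$ and $\psi(c)=\sum_{i=0}^{c-1}(\nu+i)^{-1}$. Since $B_j(g_j)=\int\{\psi(c_j)-\psi(c_{j-1})\}\,d\mu$,

$$\Gamma=\sum_{j=1}^q\int_{c_q>0}\{\psi(c_q)-\psi(c_{j-1})\}\,d\mu.$$

For integers $0\le c\le c'$ and $\theta\in(0,1]$, comparison with an integral gives

$$\psi(c')-\psi(c)\le\frac1\nu+\log\Big(1+\frac{c'}{\nu+c}\Big)\le\frac1\nu+\log\frac1\theta+\frac{\theta c'}{\nu+c}.$$

Use $\theta=j/(2q)$ in the $j$th term. Since $\sum_j\log(2q/j)\le2q$ and $\nu\le1$,

$$\Gamma\le\frac{3q\kappa}\nu+\frac1{2q}\sum_{j=1}^q\sum_{i=1}^qjB_j(g_i).\tag{5}$$

By (1), every $f\in\mathcal F$ satisfies

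$$jB_j(f)\le jB_j(g_j)+\{\hat r(f)-\hat r(g_j)\}/\eta.\tag{6}$$

Take $f=g_i$ and sum over $i$ and $j$. The estimated regrets cancel, so the double sum in (5) is at most $q\Gamma$. Hence $\Gamma\le6q\kappa/\nu$.

Choosing $f$ with $\hat r(f)=0$ in (6) gives $\hat r(g_j)\le\eta jB_j(g_j)$, which proves the first claim. For the second, use $B_{q+1}\le B_j$ and sum (6) over $j$:

$$\tfrac12q(q+1)B_{q+1}(f)\le\Gamma+q\,\hat r(f)/\eta.\qquad■$$

## Appendix C. Proof of Theorem 1

In the pilot trial, $\sigma_0^2(f)\le2K$. For any $z\in(0,1]$, Lemma 9 with $\gamma=2K/z$, $\Xi=z$ and $\theta=1/4$ shows that

$$n_0\ge Kd/z^2\quad\Longrightarrow\quad\mathbb E\Delta_0\lesssim z.\tag{7}$$

If $m<2K$, take $z=s$. Then $\mathrm{Test}\lesssim s$, and $n_0\le nt$ gives $\mathrm{Train}\lesssim t$.

Now let $m\ge2K$. The algorithm makes $K(2^L-1)+1\le m$ fits. Maximality of $L$ gives $v\le\max\{2K,4K^2/(mt)\}$. Therefore $\sum_{k=0}^Ln_k\le5vd/s^2\le n$, and all batches are completed.

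*Step 1: Variance.* Fix $k\ge1$, and abbreviate $q=q_k$ and $\epsilon=\epsilon_k$. Let $\hat P$ be the empirical covariate distribution of batch $k-1$. We have $K\nu\le q$ and $\kappa\le K$. Lemma 3 therefore gives

$$\frac1q\sum_j\hat r_{k-1}(g_j)\le6\epsilon,\qquad\int\frac{d\hat P(x)}{\pi_k(f(x);x)}\le24v+\frac{4v}\epsilon\hat r_{k-1}(f).\tag{8}$$

Consider the functions $Y(x)=1/\pi(f(x);x)$ generated by all $f\in\mathcal F$ and all possible committees of size $q$, together with the zero function. There are at most $N^{q+1}+1$ of them, and they take values in $[0,\bar y]$ with $\bar y=2K/\epsilon$. Let

$$\Lambda=\max_Y\Big(\int Y\,dP-2\int Y\,d\hat P\Big)\ge0.$$

Apply Lemma 8 with $\lambda=1/(2\bar y)$ and $Y^2\le\bar yY$. Since $n_{k-1}\epsilon^2\ge Kd/4$,

$$\mathbb E\Lambda\le\frac{12\bar yqd}{n_{k-1}}=\frac{24K^2\nu d}{\epsilon^2n_{k-1}}\le96v.$$

Combining (4) and (8),

$$\sigma_k^2(f)\le2\Lambda+96v+\frac v\epsilon\{10r(f)+24\Delta_{k-1}\}.$$

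Lemma 9 thus applies with $\gamma=10v/\epsilon$ and $\Xi=10\epsilon+3\Delta_{k-1}+\epsilon\Lambda/(5v)$. It yields

$$\mathbb E\Delta_k\le\theta(30\epsilon_k+3\mathbb E\Delta_{k-1})+\frac{20vd}{\theta\epsilon_kn_k}.\tag{9}$$

*Step 2: Test regret.* Taking $\theta=1/12$ gives $\mathbb E\Delta_k\le\frac14\mathbb E\Delta_{k-1}+243\epsilon_k$. By (7), $\mathbb E\Delta_0\lesssim\nu=\epsilon_1$. Since $\epsilon_k$ halves at each step, induction gives $\mathbb E\Delta_{k-1}\lesssim\epsilon_k$ uniformly for $k\le L$.

Now use (9) with $k=L$ and $\theta=s/(4t)$. Because $\epsilon_L=t$ and $n_L\ge vd/s^2$, we obtain $\mathbb E\Delta_L\lesssim s$. Thus $\mathrm{Test}\lesssim s$.

*Step 3: Training regret.* Assignment (2) uses a uniform treatment with probability at most $\epsilon_k$, and otherwise follows a uniformly chosen committee member. By (4) and (8), the expected regret per patient in batch $k$ is at most

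$$\epsilon_k+\tfrac43(6\epsilon_k+\mathbb E\Delta_{k-1})\lesssim\epsilon_k.$$

Consequently,

$$n\cdot\mathrm{Train}\lesssim n_0+\sum_{1\le k<L}n_k\epsilon_k+n_Lt+ns\lesssim vd/t+nt\lesssim nt.\qquad■$$

## Appendix D. Proof of Theorem 4

### D.1 The Instances

Assume that $N$ exceeds a sufficiently large universal constant and that $n\le N$. Fix $\phi\in(0,1/4]$, $\delta\in(0,1]$ and an integer $M$ with $K\phi\le M\le N^{1/8}$. Put $J=\lfloor\sqrt N\rfloor$, and write $[J]=\{1,\dots,J\}$.

The covariates are $X=(U,\zeta)$. Here $U$ is uniform on a large finite set $\mathcal U$, and the marker vector $\zeta$ is independent of $U$ and uniform on $\{-1,1\}^J$. An array $S$ assigns a label $S(u,a)\in\{0,\dots,M\}$ to every $u\in\mathcal U$ and $a\ne0$. An injection $\iota:[M]\to[J]$ places each positive label in a *slot*.

Index $J^2$ of the rules by pairs (slot, marker). The rule with index $(\iota(b),l)$ chooses the least $a$ with $S(U,a)=b$, provided such an $a$ exists and $\zeta_l=1$. Otherwise it chooses treatment $0$. All other rules always choose $0$.

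In every instance, $R(0)=1/2+\delta/4$, and $R(a)=0$ when $S(U,a)=0$. The remaining rewards are Bernoulli:

- Under $Q_0$, they all have mean $1/2$.
- Under $Q_{b,l}$, those with label $b$ have mean $(1+\delta\zeta_l)/2$, and the others have mean $1/2$.

Assumption 2 holds. The constant rule is optimal under $Q_0$, and rule $(\iota(b),l)$ is optimal under $Q_{b,l}$.

Let $\mathcal U_b$ be the set of rows of $S$ that contain label $b$. Call $S$ *regular* if

$$P(U\in\mathcal U_b)\ge\frac{K\phi}{4M}\ \text{ for all }b\in[M],\qquad P\Big(U\in\bigcup_{b\in[M]}\mathcal U_b\Big)\le K\phi.$$

When we randomize the class, $\iota$ is uniform and independent of $S$. The entries of $S$ are i.i.d., with probability $\phi/M$ for each positive label. A row then contains $b$ with probability

$$1-(1-\phi/M)^{K-1}\ge(1-e^{-1})(K-1)\phi/M>K\phi/(4M).$$

It contains some positive label with probability at most $(K-1)\phi$. By the law of large numbers, we can choose $|\mathcal U|\ge n^2$ so large that $S$ is irregular with probability at most $1/(5n)$. This choice does not depend on the design.

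Let $T_b$ count the patients who receive a treatment labeled $b\in[M]$, and let $H$ count those who receive a treatment labeled $0$. Under $Q_0$,

$$n\cdot\mathrm{Train}\ge\frac12\mathbb E_0H+\frac\delta4\sum_{b=1}^M\mathbb E_0T_b.\tag{10}$$

### D.2 Every Subgroup Must Be Explored

Put $T=d/(4\delta^2)$.

**Lemma 10** *Fix a regular $S$, an injection $\iota$ and a label $b\in[M]$. Suppose a design, even one that knows $\mathcal F$, satisfies $Q_0(T_b>T)\le1/4$. Then $\mathrm{Test}\ge K\phi\delta/(256M)$ under some $Q_{b,l}$.*

**Proof** Define $\chi(x)=1$ if $\hat f(x)$ is a treatment labeled $b$, and $\chi(x)=-1$ otherwise. Say that $\hat f$ *matches* $l$ if

$$P\{\chi(X)\ne\zeta_l\mid U\in\mathcal U_b\}\le1/4.$$

The markers are orthonormal under this conditional distribution, and a match means correlation at least $1/2$. By Bessel's inequality, $\hat f$ matches at most four markers.

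Under $Q_{b,l}$, each disagreement between $\chi$ and $\zeta_l$ on $\mathcal U_b$ costs at least $\delta/4$. Failure to match $l$ therefore gives regret at least $K\phi\delta/(64M)$. It suffices to show that this failure has probability at least $1/4$ on average over $l$.

Let $\xi_i$ indicate that patient $i$ is among the first $\lfloor T\rfloor$ patients to receive label $b$. Put $y_i=2R_i-1$, and define

$$W_{i,l}=\prod_{j\le i}(1+\delta\xi_jy_j\zeta_{jl}),\qquad\bar W_i=\frac1J\sum_lW_{i,l},\qquad\Sigma_i=\frac1{J^2}\sum_lW_{i,l}^2.$$

On $\{T_b\le T\}$, $W_{n,l}$ is the likelihood ratio of the trial under $Q_{b,l}$ against $Q_0$. Applying Cauchy–Schwarz to the matched markers gives

$$\frac1J\sum_lQ_{b,l}(\hat f\text{ does not match }l)\ge\mathbb E_0\left[\mathbb 1\{T_b\le T\}\big(\bar W_n-2\sqrt{\Sigma_n}\big)_+\right].\tag{11}$$

Work under $Q_0$. When $\xi_i=1$, the variable $y_i$ is a fair sign given the past, $X_i$ and $A_i$. Hence $J\Sigma_i(1+\delta^2)^{-\sum_{j\le i}\xi_j}$ is a nonnegative martingale with mean one. Also $(1+\delta^2)^T\le N^{1/4}$. By the maximal inequality, with probability at least $15/16$,

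$$\max_i\Sigma_i\le\Sigma_*:=16N^{1/4}/J.$$

Let $D_i=J^{-1}\sum_lW_{i-1,l}\zeta_{il}$ and $h=\log(32n)$. The markers of patient $i$ are independent of the past. Hoeffding's inequality and a union bound show that $D_i^2\le2h\Sigma_{i-1}$ for all $i\le n$, with probability at least $15/16$.

On these two events, $\bar W_n-1$ equals

$$\sum_{i=1}^n\delta\xi_iy_iD_i\,\mathbb 1\{D_i^2\le2h\Sigma_*\}.$$

This martingale sum has second moment at most $2h\Sigma_*\delta^2T=dh\Sigma_*/2$. Its absolute value exceeds $1/4$ with probability at most $8dh\Sigma_*$.

We have $h\le d+4$ and $\Sigma_*\le32N^{-1/4}$. For large $N$, it follows that $8dh\Sigma_*\le1/8$ and $2\sqrt{\Sigma_*}\le1/4$. The integrand in (11) is then at least $1/2$ with probability at least $1-\frac1{16}-\frac1{16}-\frac18-\frac14=\frac12$. ■

### D.3 Few Fits Leave Most Subgroups Hidden

A slot is *opened* when the design obtains one of its rules during the trial, either through a fit or by index. Label $b$ is opened when slot $\iota(b)$ is. Let $O$ be the number of opened labels. Let $G$ count the patients whose value of $U$ is new and who receive a positive label that is unopened at the time of assignment.

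**Lemma 11** *Let $m\le M$. Randomize $(S,\iota)$ as above, and run an $m$-fit design with the three privileges under $Q_0$. For every general learner,*

$$\mathbb EO\le16m,\qquad\mathbb EG\le4\phi\,\mathbb EH+2md.$$

**Proof** For a fixed sequence $\omega\in[N]^m$, define a *scripted run* in which the $j$th fit returns index $\omega_j$ and its rule. All runs share the same class, patients and random seed. In a scripted run we enforce the design's budgets, and assign treatment $0$ if its behavior is undefined.

The actual run coincides with at least one scripted run. Therefore every nonnegative statistic $Z$ of a run satisfies

$$\mathbb EZ^{\mathrm{actual}}\le\sum_{\omega\in[N]^m}\mathbb EZ^\omega.\tag{12}$$

*The count $O$.* Fix a script, and condition on everything except $\iota$. Rewards under $Q_0$ do not depend on $\iota$, so the run learns about $\iota$ only through the slots it opens. It opens at most $2N^{1/8}$ slots. Each newly opened slot is occupied with conditional probability at most

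$$M/(J-2N^{1/8})\le2N^{-3/8}.$$

Thus, in every scripted run,

$$\mathbb EN^{O/8}\le(1+2N^{-1/4})^{2N^{1/8}}\le e.$$

By (12) and Jensen's inequality, the actual run satisfies $\mathbb EO\le8(1+md)/d\le16m$.

*The count $G$.* Fix a script. Condition on $\iota$, the seed, the covariates and the fair coins that generate rewards. The run is then determined by answers to two kinds of question about $S$. Opening label $b$ asks, for every entry, whether it equals $b$. Assigning a nonzero treatment asks for the entry $S(U_i,A_i)$.

Each sequence of answers defines a product event, so the entries remain conditionally independent. Consider an entry in a new patient's row that is not known to carry an opened label. If a fraction $z$ of the labels has been opened, this entry is positive with conditional probability

$$\frac{(1-z)\phi}{1-z\phi}\le\phi.$$

For $\phi\le1/4$, convexity gives $2^{-4\phi}\le1-2\phi$. Assigning such an entry therefore multiplies $2^{G-4\phi H}$ by a factor with conditional mean at most

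$$2\phi+(1-\phi)(1-2\phi)\le1.$$

No other step increases this quantity. Hence $\mathbb E2^{G-4\phi H}\le1$ in every scripted run. By (12) and Jensen's inequality, the actual run satisfies $\mathbb EG-4\phi\,\mathbb EH\le md/\log2\le2md$. ■

### D.4 Completing the Proof

**Proposition 12** *Suppose $s<K\phi\delta/(256M)$. If an $m$-fit design has $\mathrm{Train}\le t$ and $\mathrm{Test}\le s$ on all the instances above with regular $S$, then*

$$\text{(i) }\ n\ge\frac{Md}{16\delta^2\min(1,K\phi)},\qquad\text{(ii) }\ nt\ge\frac{Md}{64\delta}.$$

*If also $M\ge320m$, then*

$$\text{(iii) }\ nt\ge\frac{Md}{320\phi\delta^2}.$$

**Proof** By Lemma 10, $Q_0(T_b>T)>1/4$ for every $b$, every $\iota$ and every regular $S$. Hence $\sum_b\mathbb E_0T_b\ge Md/(16\delta^2)$. Regularity bounds this sum by $n\min(1,K\phi)$, and (10) bounds it by $4nt/\delta$. This proves (i) and (ii).

For (iii), randomize $(S,\iota)$. Equation (10) and the bound on irregular arrays give $\mathbb EH\le2nt+1$. The expected number of patients with a repeated value of $U$ is at most one. By Lemma 11,

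$$\mathbb E\sum_{b\text{ never opened}}T_b\le\mathbb EG+1\le8\phi nt+4md.$$

The array is regular with probability at least $4/5$. Separating opened and unopened labels therefore gives

$$\frac15\le\frac1M\sum_b\Pr(T_b>T)\le\frac{16m}M+\frac{8\phi nt+4md}{MT}\le\frac{32m}M+\frac{32\phi\delta^2nt}{Md}.$$

Since $32m/M\le1/10$, (iii) follows. ■

We now prove Theorem 4. For small $c$, condition (3) makes $N$ sufficiently large and gives $n<\Phi\le2Kd/s^3\le N$. Suppose a design meets both targets. Take $\phi=1/4$ and $\delta=2048Ms/K$, with one set $\mathcal U$ large enough for both choices of $M$ below. Whenever $\delta\le1$, we have $M\le K/s\le N^{1/8}$, as required.

With $M=K$, part (i) gives $n\gtrsim Kd/s^2$.

Next take $M=320\max(m,K)$. If $\delta\le1$, part (iii) gives

$$n\gtrsim\frac{Kd}{ts^2}\min(1,K/m).$$

If $\delta>1$, then $\min(1,K/m)\lesssim s\le t$, so this bound already follows from the first. In either case $n\gtrsim\Phi$, which is a contradiction for sufficiently small $c$. ■

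## Appendix E. Proof of Theorem 6

The sample size statement follows from Theorem 4 and from Theorem 1 applied with targets reduced by a constant factor.

For the regret statement, put

$$t_*=\sqrt{Kd/n}+\{Kd\min(1,K/m)/n\}^{1/3}\le2.$$

If $5t_*\le1$, then $\Phi(5t_*,5t_*,m)\le n/20$, and Theorem 1 gives $\mathrm{Train}\lesssim t_*$. Otherwise this upper bound is trivial.

Conversely, suppose a design has $\mathrm{Train}\le t:=c't_*$ on all instances. Draw $I$ uniformly from $[n]$. Define $\hat f(x)$ as the treatment that patient $I$ would have received with covariates $x$, given the same history and random seeds. The third privilege allows this final rule, and it satisfies $\mathrm{Test}=\mathrm{Train}$.

For small $c'$, condition (3) holds with $s=t$, because $t\le2c'$ and $K/t\le n/c'\le N^{1/8}$. One of the two terms of $t_*$ is at least $t_*/2$, so $\Phi(t,t,m)\ge n/(2c')^2>n/c$. This contradicts Theorem 4. ■

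## Appendix F. Proof of Theorem 7

### F.1 Lower Bound

Since $\Phi_\beta\le3d/s^3\le N$, we may assume $n\le N$. Use Appendix D with $K=2$ and

$$z=1024Ms\le1,\qquad\phi=z^\beta/4,\qquad\delta=z^{1-\beta}.$$

For a regular array, $|\tau|\ge1/2$ outside a set of probability at most $2\phi$, and $|\tau|\ge\delta/4$ on that set. Thus

$$P(E)\le2\rho(E)+\min\{2\phi,4\rho(E)/\delta\}\le2\rho(E)+(2\phi)^{1-\beta}\{4\rho(E)/\delta\}^\beta\le6\rho(E)^\beta.$$

So Assumption 3 holds. Also $K\phi\delta/(256M)=2s$, and Proposition 12 applies:

- With $M=1$, part (i) gives $n\gtrsim d/s^{2-\beta}$.
- With $M=\lfloor1/(1024s)\rfloor$, part (ii) gives $n\gtrsim d/(ts)$.
- With $M=320m$, part (iii) gives $n\gtrsim d(ms)^{\beta-1}/(ts)$ if $z\le1$. If $z>1$, then $ms\gtrsim1$ and the preceding bound implies this one.

Together these give $n\gtrsim\Phi_\beta$.

### F.2 Upper Bound

Constants may now depend on $c_0$. Assumption 2 gives $r(f)=\rho\{f\ne f^*\}$. Hence, for every $z>0$,

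$$P(f\ne f^*)\le c_0r(f)^\beta\le c_0z^{\beta-1}\{z+r(f)\}.\tag{13}$$

*The design.* If $m\le3$, set $L=0$ and $\nu=s$. Otherwise, let $L\ge1$ be maximal subject to $2^{L+1}\le m$ and $2^{L-1}s\le1$, and set $\nu=2^{L-1}s$. In both cases $\nu\ge s$ and $\nu\gtrsim\min(1,ms)$. Define

$$q_k=2^{k-1},\qquad s_k=\nu/q_k,\qquad\epsilon_k=\max(t,s_k),$$

$$n_0=\lceil d\nu^{\beta-2}\rceil,\qquad n_k=\left\lceil\frac d{s_k}\Big(s_k^{\beta-1}+\frac{\nu^{\beta-1}}{\epsilon_k}\Big)\right\rceil.$$

Start with a uniformly randomized pilot of size $n_0$. Before batch $k\ge1$, fit a maximizer $\hat g$ of $\hat{\mathcal V}_{k-1}$. Let $\mu$ be the distribution of $(X,1-\hat g(X))$ under $P$. Build a committee of size $q_k$ by (1), with $\hat{\mathcal V}=\hat{\mathcal V}_{k-1}$ and $\eta=s_k\nu^{1-\beta}/(16c_0)$.

Let $c(x)$ count the members that disagree with $\hat g(x)$. In batch $k$, depart from $\hat g(x)$ with probability

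$$e(x)=\min\{1/2,\ \epsilon_k(\nu+c(x))/\nu\}.$$

Finish as in Algorithm 1. The design makes $2^L+L\le m$ fits.

*Test regret.* In the pilot, $\sigma_0^2(f)=4P(f\ne f^*)$. Equation (13) with $z=\nu$ and Lemma 9 give $\mathbb E\Delta_0\lesssim\nu$.

For batch $k\ge1$, put $D=r(\hat g)+q_k^{-1}\sum_jr(g_j)$. Then

$$\rho\{c>0\}\le\int c\,|\tau|\,dP\le q_kD=\nu D/s_k.\tag{14}$$

Assumption 3 gives $\kappa\le c_0\nu^\beta(1+D/s_k)$. By Lemma 3, the committee's average estimated regret is at most $\frac38(s_k+D)$. Equation (4) now yields $D\le\frac12(s_k+D)+\frac83\Delta_{k-1}$, so

$$D\le s_k+6\Delta_{k-1}.\tag{15}$$

Since $\nu=s_kq_k$, the second part of Lemma 3, together with (4) and (15), gives

$$\nu B_{q_k+1}(f)\lesssim\nu^{\beta-1}\{s_k+\Delta_{k-1}+r(f)\}.$$

Wherever $f\ne f^*$, one of these two rules disagrees with $\hat g$. Therefore, using (13),

$$\begin{aligned}\sigma_k^2(f)&\le4P(f\ne f^*)+\frac\nu{\epsilon_k}\{B_{q_k+1}(f)+B_{q_k+1}(f^*)\}\\&\lesssim\Big(s_k^{\beta-1}+\frac{\nu^{\beta-1}}{\epsilon_k}\Big)\{s_k+\Delta_{k-1}+r(f)\}.\end{aligned}$$

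Also $1/\pi_k\le2/\epsilon_k$. Lemma 9 with $\Xi=s_k+\Delta_{k-1}$ and $\theta=1/4$ gives $\mathbb E\Delta_k\le\frac14\mathbb E\Delta_{k-1}+Cs_k$. By induction, $\mathbb E\Delta_{k-1}\lesssim s_k$ for $1\le k\le L$, and $\mathbb E\Delta_L\lesssim s$. Thus $\mathrm{Test}\lesssim s$.

*Training regret and sample size.* By (14), the conditional regret per patient in batch $k$ is at most

$$r(\hat g)+\int e\,|\tau|\,dP\le D+\epsilon_k+\epsilon_kD/s_k.$$

By (15), its expectation is $O(\epsilon_k)$. Using $\epsilon_k\le t+s_k$ and summing geometric series,

$$n_0+\sum_{k=1}^Ln_k\epsilon_k\lesssim d\,ts^{\beta-2}+d\,\nu^{\beta-1}/s\lesssim t\,\Phi_\beta.$$

Since $\epsilon_k\ge t$, this also gives $\sum_{k=0}^Ln_k\lesssim\Phi_\beta$. For $n\ge C\Phi_\beta$, all batches are therefore completed, with $\mathrm{Train}\lesssim t$ and $\mathrm{Test}\lesssim s$. Reducing both targets by a constant factor completes the proof. ■
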